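\documentclass[11pt]{article}
\usepackage[margin=27mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage[authoryear,round]{natbib}
\usepackage[hidelinks]{hyperref}

\allowdisplaybreaks
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\sym}{\operatorname{Sym}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\re}{\operatorname{Re}}

\title{Superexponential Instability and the Precision of\\
Learning-Curve Inversion in Quadratic Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For a quadratic network trained on Gaussian inputs, Yang (2026) proved
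that one exact loss curve determines the initial predictor up to signs
when the teacher spectrum is rationally independent.
We ask how accurately the curve has to be known.
For \emph{every} positive teacher in large dimension $d$, we construct
two initial states at constant distance modulo signs whose losses agree
to relative error $e^{-d^2/100}$ at all training times.
Distinguishing them takes $e^{\Omega(d^2)}$ adaptive noisy loss queries;
the known cycle construction gives $e^{\Omega(d)}$ at this separation.
The obstruction persists on average.
If the teacher has polynomial condition number, a random initial state
cannot be estimated to a specified inverse-polynomial accuracy with
fewer than $e^{\Omega(d^2/\log d)}$ queries.
Conversely, for an explicit teacher, $O(d^2)$ loss values with $O(d^2)$
correct digits determine every initial state in a fixed ball outside an
exponentially thin set, using polynomially many operations.
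On this class the best teacher therefore requires $\Theta(d^2)$ digits,
or $e^{\Theta(d^2)}$ noisy queries.
\end{abstract}

\section{Introduction}
A loss curve is often the only complete record of a training run.
One can regard it as a measurement of the network and ask which parts
of the hidden state it determines.  For centered quadratic networks
with Gaussian inputs, \citet{yang2026} answered this question for exact
data.  If the $d$ teacher eigenvalues are rationally independent, the
curve determines the initial predictor up to conjugation by a diagonal
sign matrix.

The question here is how far that theorem can be made quantitative.
Yang shows that a sign hidden on an $r$-cycle with edges of size
$\delta$ costs order $\delta^{-2r}$ noisy queries, reports condition
numbers above $10^7$ in dimension three, and leaves stable recovery
open.  At fixed edge size the cycle bound is at most exponential in
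$d$.  It also concerns special sparse states, so it does not exclude
cheap recovery of a typical dense state, whose signs are all visible
on triangles.

We prove three statements.  First, for every teacher there are two
states at constant distance whose loss curves share order $d^2$ digits
throughout training (Theorem~\ref{thm:pair}).  No condition on the
spacing, arithmetic or condition number of the spectrum is needed.
Second, for polynomially conditioned teachers almost the same
instability occurs around every state and under a random initialization
(Proposition~\ref{prop:local} and Theorem~\ref{thm:random}).
Third, the exponent two is attained.  An explicit teacher admits an
efficient reconstruction from $O(d^2)$ digits, on a class of states for
which the first lower bound still holds
(Theorem~\ref{thm:recovery} and Corollary~\ref{cor:sharp}).

The first result uses cancellation among many cycles.  A path through
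the fastest teacher coordinates forces every term that distinguishes
the two states to decay at nearly the same rate, within a factor of
two.  A dense block closes this path into cycles.  Its entries are then
chosen to cancel order $d^2$ moments of the rates, and each cancelled
moment reduces the signal by a constant factor.

\paragraph{Relation to existing theory.}
The closest work is \citet[Section 6]{yang2026}.  The inverse problem,
the noisy-query model, the closed-walk expansion of the loss and its
expression through principal minors come from there.
Table~\ref{tab:comparison} compares the conclusions.  The Riccati
solution of the dynamics is known; see \citet{ziyin2026}.
\citet{karlov2026} study empirically what scalar training logs reveal.
Observation counts for analytic models \citep{sontag2002} assume exact
data and do not bound the precision.

Cycle-dependent lower bounds go back to determinantal point processes
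\citep{urschel2017}.  Recovering a symmetric matrix from edge magnitudes
and cycle products is standard in the principal-minor problem
\citep{rising2015,brunel2024}.  In that problem each minor can be
queried separately.  A loss curve superposes all of them in one function
of time, and this superposition causes the instability proved here.

Exponential instability of inverse problems is usually proved by
comparing metric entropies \citep{mandache2001,rondi2006,koch2021}.
We compare dimensions instead, using the theorem of \citet{borsuk1933}
as in the theory of nonlinear widths \citep{devore1989}.  Matching
moments to obtain a testing lower bound is familiar from mixture models
\citep{hardt2015}.  Our geometrically spaced interpolation nodes follow
\citet{newman1964}, and our reconstruction uses annihilating polynomials
as in Prony methods \citep{potts2010}.

A hard pair does not by itself make typical unknowns hard;
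\citet{alberti2019} discuss this distinction.  Our average-case bound
rests on an inequality for polynomial measurements
(Lemma~\ref{lem:locate}).  Its proof integrates by parts in the manner
of the van Trees inequality \citep{gill1995}, along the tangent spaces
of level sets as in the first variation formula \citep{allard1972}.

\begin{table}[t]
\centering\small
\begin{tabular}{p{0.23\textwidth}p{0.30\textwidth}p{0.37\textwidth}}
\toprule
Question & \citet{yang2026} & This paper\\
\midrule
Queries at constant separation & $e^{\Omega(d)}$, from one cycle &
$e^{\Omega(d^2)}$ for every teacher, also with relative noise.\\
Conditioning of the observation map & Two numerical examples with $d=3$ &
A bound at every state in a fixed ball, for every design.\\
Random initial states & Identifiable from exact data &
$e^{\Omega(d^2/\log d)}$ queries for polynomially conditioned teachers.\\
Stable recovery & Left open &
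$O(d^2)$ digits suffice for an explicit teacher, outside a thin set.\\
\bottomrule
\end{tabular}
\caption{Quantitative statements about inverting the Gaussian learning
curve with a known teacher.}
\label{tab:comparison}
\end{table}

\paragraph{Scope.}
The results concern population gradient flow and large $d$, and the
constants are not optimized.  The lower bounds supply the teacher to
the observer, so they also hold when it is unknown.  They cover bounded
errors and Gaussian measurement noise.  They do not cover an observer
who sees the inputs or exploits the distribution of single-example
losses.  The worst-case bounds match on the class $\mathcal A$ of
Section~\ref{sec:recovery}.  The average-case bounds differ by a factor
$\log d$ in the exponent.

\section{Model and a principal-minor form of the loss}
\label{sec:model}
For a standard Gaussian input $x\in\R^d$, the student and teacher are
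\[
 f_W(x)=\frac{\langle WW^\top,xx^\top-I\rangle}{\sqrt2},\qquad
 y(x)=\frac{\langle T,xx^\top-I\rangle}{\sqrt2}.
\]
We work in a teacher eigenbasis, with $T=\diag(t_1,\ldots,t_d)$ and
$t_1\ge\cdots\ge t_d>0$.  The predictor $N=WW^\top$ has population loss
$\frac12\|N-T\|_F^2$, and gradient flow on $W$ gives
$\dot N=-4N^2+2(TN+NT)$.  Let $u$ be four times the training time, and
describe an initial predictor $N(0)\succ0$ by its \emph{state}
\[
 X=T^{1/2}N(0)^{-1}T^{1/2}-I.
\]
The inverse predictor solves the linear equation
$\frac{d}{du}N^{-1}=I-\frac12(TN^{-1}+N^{-1}T)$.  Writing
\[
 D=e^{-uT/2},\qquad Z=DXD,\qquad Y=Z(I+Z)^{-1},
\]
we obtain
\begin{equation}
 T-N(u)=T^{1/2}YT^{1/2},\qquad
 L_X(u)=\tfrac12\tr(TYTY)=\tfrac12\sum_{i,j}t_it_jY_{ij}^2.
 \label{eq:loss}
\end{equation}

An unlabelled matrix norm is the operator norm.  Put $p=d(d+1)/2$ and
\[
 \mathcal B=\{X\in\sym(d):\|X\|\le\tfrac12\}.
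\]
These are the states with $\frac23T\preceq N(0)\preceq2T$.  Conjugation
by a diagonal sign matrix $J$ preserves the loss, so errors are measured
by
\[
 \dist(X,X')=\min_J\|X-JX'J\|,\qquad
 \dist_F(X,X')=\min_J\|X-JX'J\|_F.
\]
On $\mathcal B$ these agree, up to absolute factors, with the
corresponding distances between the normalized predictors
$T^{-1/2}N(0)T^{-1/2}=(I+X)^{-1}$.

A \emph{noisy query} at time $u\ge0$ returns $L_X(u)$ plus an independent
centered Gaussian of variance $\sigma^2$.  A procedure has a fixed budget
of $n$ queries and may choose their times adaptively and at random.
If two mean curves differ by at most $\Delta$ at every time, the chain
rule bounds the divergence between the transcripts by
$n\Delta^2/(2\sigma^2)$.  By Pinsker's inequality their total variation
distance satisfies
\begin{equation}
 \mathrm{TV}\le\frac{\sqrt n\,\Delta}{2\sigma}.
 \label{eq:tv}
\end{equation}

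For $S\subseteq[d]$ let $X_S$ be the principal submatrix, with
$\det X_\varnothing=1$.  Let $t(S)=\sum_{i\in S}t_i$, and let $\chi_j(S)$
be the $j$th elementary symmetric function of $(t_i)_{i\in S}$.  Thus
$\chi_0(S)=1$ and $\chi_1(S)=t(S)$.  The next identity is a form of the
rational expression in \citet[proof of Proposition 6.6]{yang2026}.

\begin{lemma}[Three exponential sums determine the loss]
\label{lem:minors}
Define $P_j(u)=\sum_{S\subseteq[d]}\det X_S\,\chi_j(S)e^{-t(S)u}$.
For $X\in\mathcal B$ and $u\ge0$,
\[
 L_X=\frac12\Big(\frac{P_1}{P_0}\Big)^2-\frac{P_2}{P_0},\qquad
 P_0\ge2^{-d},\qquad \Big|\frac{P_j}{P_0}\Big|\le(\tr T)^j .
\]
\end{lemma}
\begin{proof}
Since $Y(I+Z)=Z$, expansion in principal minors gives
\begin{align*}
 \det\big(I+z(T-N)\big)\det(I+Z)
 &=\det\big(I+(I+zT)Z\big)\\
 &=\sum_S\det X_S\,e^{-t(S)u}\prod_{i\in S}(1+zt_i).
\end{align*}
Hence $P_0=\det(I+Z)\ge2^{-d}$, and $P_j/P_0$ is the $j$th elementary
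symmetric function of the eigenvalues of $T-N$.  Half the sum of their
squares is the stated expression.  Because $\|Y\|\le1$, their absolute
values sum to at most $\|T^{1/2}\|_F^2\|Y\|\le\tr T$.  This gives the
last bound.
\end{proof}

\begin{lemma}[Bounds at complex times]
\label{lem:complex}
Suppose $1\ge t_1\ge t_d\ge1/\kappa$ and $X\in\mathcal B$.  Put
$z=u+\frac14$.  The loss and its derivative with respect to $X$ in a
direction $H\in\sym(d)$ are holomorphic for $\re z>0$, where
\[
 |L_X(u)|\le2d\,e^{-2\re z/\kappa},\qquad
 |\mathrm dL_X(u)[H]|\le24d\,\|H\|\,e^{-2\re z/\kappa}.
\]
\end{lemma}
\begin{proof}
Let $\omega=e^{-\re z/\kappa}\le1$.  Then
$\|D\|^2\le e^{1/4}\omega\le\frac43\omega$, so $\|Z\|\le\frac23\omega$,
$\|(I+Z)^{-1}\|\le3$ and $\|Y\|\le2\omega$.  The derivative
$\mathrm dY[H]=(I+Z)^{-1}DHD(I+Z)^{-1}$ has norm at most $12\omega\|H\|$.
Substitute these bounds in $L_X=\frac12\tr(TYTY)$ and
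$\mathrm dL_X[H]=\tr(TYT\,\mathrm dY[H])$.
\end{proof}

\section{Indistinguishable initial states for every teacher}
\label{sec:pair}
We use the Borsuk--Ulam theorem in the following form.  A continuous map
from a sphere about the origin in a real normed space to a real vector
space of smaller finite dimension takes equal values at two antipodal
points.  In particular, an odd map has a zero.

\begin{theorem}[Agreement to order $d^2$ digits throughout training]
\label{thm:pair}
There is an absolute $d_0$ with the following property.  For every
$d\ge d_0$ and every teacher $T\succ0$, there are states $X_\pm$ with
$\|X_\pm\|\le3/16$ and $\dist(X_+,X_-)\ge1/8$ whose losses are positive
and satisfy
\begin{equation}
 |L_+(u)-L_-(u)|\le e^{-d^2/100}\min\{L_+(u),L_-(u)\}
 \qquad\text{for all }u\ge0.
 \label{eq:pair}
\end{equation}
More precisely, let $\Sigma$ be the sum of the $2\lfloor d/4\rfloor$
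smallest teacher eigenvalues and $\Gamma$ the sum of the others.  The
factor $e^{-d^2/100}$ can be replaced by $\theta^{d^2/40}$, where
$\theta=2\Sigma/(3\Gamma)\le2/3$.
\end{theorem}
\begin{proof}
Put $k=\lfloor d/4\rfloor$ and $m=d-2k$.  Then $m\ge2k$, so
$\Sigma\le\Gamma=t_1+\cdots+t_m$.  Split the last $2k$ coordinates into
sets $A$ and $B$ of size $k$.  Take a path through all $d$ coordinates
that visits first $A$, then $1,2,\ldots,m$, and then $B$.  Its adjacency
matrix $G$ has norm at most two and has no entry joining $A$ to $B$.
For $E\in\R^{A\times B}$ with $\|E\|=1$, let $\widehat E$ be the
symmetric matrix whose only nonzero blocks are $E$ and $E^\top$, and set
\[
 X(E)=\frac{G+\widehat E}{16},\qquad \|X(E)\|\le\frac3{16}.
\]
We will take $X_\pm=X(\pm E)$ for a suitable $E$.

Every such pair is separated.  If $J\ne\pm I$, some edge of the path has
endpoints of opposite sign, and the corresponding entry of
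$X(E)-JX(-E)J$ equals $1/8$.  If $J=\pm I$, that difference is
$\widehat E/8$.  Hence $\dist(X(E),X(-E))\ge1/8$.

Next compare principal minors.  Put
$c_S(E)=\det X(E)_S-\det X(-E)_S$.  Suppose $S$ omits some $v\in[m]$.
Assign the sign $+1$ to the coordinates before $v$ on the path and $-1$
to those after it.  Conjugation by these signs fixes every path edge
inside $S$ and negates every entry between $A$ and $B$.  It therefore
maps $X(E)_S$ to $X(-E)_S$, and $c_S(E)=0$.  Using also
$|\det X(\pm E)_S|\le2^{-|S|}$, we obtain
\begin{equation}
 c_S(E)\ne0\ \Longrightarrow\ \Gamma\le t(S)\le\Gamma+\Sigma,
 \qquad
 \sum_S|c_S(E)|\le2\cdot2^{-m}(3/2)^{2k}\le2 .
 \label{eq:band}
\end{equation}

Let $K=\lfloor k^2/2\rfloor-1$ and consider the functions
\[
 \sum_Sc_S(E)\,t(S)^a\quad(0\le a\le K),\qquad
 \sum_Sc_S(E)\,\chi_2(S)\,t(S)^a\quad(0\le a<K).
\]
They are continuous and odd in $E$, and there are $2K+1<k^2$ of them.
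By Borsuk--Ulam they have a common zero with $\|E\|=1$.  Fix this $E$.
Since $\chi_1(S)=t(S)$,
\begin{equation}
 \sum_Sc_S\,\chi_j(S)\,g(t(S))=0
 \quad\text{for }j=0,1,2\text{ and every polynomial $g$ of degree below }K.
 \label{eq:moments}
\end{equation}

Fix $u\ge0$ and expand $\lambda\mapsto e^{-\lambda u}$ to degree $K-1$
about the midpoint of $[\Gamma,\Gamma+\Sigma]$.  On that interval the
Lagrange remainder is at most
\[
 \frac{(\Sigma u/2)^K}{K!}e^{-\Gamma u}
 =\theta^K\frac{(3\Gamma u/4)^K}{K!}e^{-\Gamma u}
 \le\theta^Ke^{-\Gamma u/4}.
\]
Write $\tau=\tr T\le2\Gamma$ and $\xi=2\theta^Ke^{-\Gamma u/4}$.
Equations \eqref{eq:band} and \eqref{eq:moments}, with
$\chi_j(S)\le\tau^j$, give $|P_j^+-P_j^-|\le\tau^j\xi$ for $j=0,1,2$.
By Lemma~\ref{lem:minors},
\begin{equation}
 \left|\frac{P_j^+}{P_0^+}-\frac{P_j^-}{P_0^-}\right|
 =\frac1{P_0^+}\left|P_j^+-P_j^--\frac{P_j^-}{P_0^-}(P_0^+-P_0^-)\right|
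 \le2^{d+1}\tau^j\xi .
 \label{eq:ratios}
\end{equation}
The formula for the loss in that lemma now yields
\begin{equation}
 |L_+(u)-L_-(u)|\le2^{d+2}\tau^2\xi
 \le2^{d+5}\,\Gamma^2\theta^Ke^{-\Gamma u/4}.
 \label{eq:gap}
\end{equation}

It remains to bound each loss from below.  For either state,
$Y=DVD$ with $V=X(I+D^2X)^{-1}$, and
\[
 \|V-X\|\le\frac{\|X\|^2}{1-\|X\|}\le\frac9{208}.
\]
The pair $(m-1,m)$ is an edge of the path, so
$V_{m-1,m}\ge\frac1{16}-\frac9{208}=\frac1{52}>2^{-6}$.
For $m\ge8$ we have $t_{m-1}+t_m\le2\Gamma/m\le\Gamma/4$.  Keeping only
this entry and its transpose in \eqref{eq:loss} gives
\[
 L_\pm(u)\ge2^{-12}\,t_m^2\,e^{-\Gamma u/4}.
\]
Finally $\theta\Gamma\le\Sigma\le d\,t_m$.  Dividing \eqref{eq:gap} by
the last bound, we obtain
\begin{equation}
 \frac{|L_+(u)-L_-(u)|}{\min\{L_+(u),L_-(u)\}}
 \le2^{d+17}d^2\,\theta^{K-2}.
 \label{eq:relative}
\end{equation}
Here $K-2=d^2/32-O(d)$ and $\theta\le2/3$.  For $d$ above an absolute
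constant the right side is at most $\theta^{d^2/40}$, and
$(2/3)^{1/40}<e^{-1/100}$.
\end{proof}

\begin{corollary}[A superexponential query bound]
\label{cor:queries}
Consider a test between the supplied states $X_\pm$ whose two error
probabilities are at most $1/4$.  If $t_1\le1$, it needs
\[
 n\ge4\sigma^2d^{-2}e^{d^2/50}
\]
noisy queries.  If the noise is instead added to $\log L_X(u)$, it needs
$n\ge\sigma^2e^{d^2/50}$ queries, whatever the scale of the teacher.
\end{corollary}
\begin{proof}
The transcripts must have total variation distance at least $1/2$, so
\eqref{eq:tv} gives $n\ge\sigma^2/\Delta^2$.  When $t_1\le1$ we have
$L_\pm\le d/2$, and \eqref{eq:pair} allows $\Delta=(d/2)e^{-d^2/100}$.
For the logarithms it allows $\Delta=e^{-d^2/100}$.
\end{proof}

For a rationally independent teacher the two curves are different, by
\citet[Theorem 6.1]{yang2026}.  The obstruction is thus one of precision.
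Recording the weight norm as well does not remove it, since
\eqref{eq:ratios} with $j=1$ shows that the two values of
$\|W\|_F^2=\tr N$ differ by at most $2^{d+2}\theta^K\tr T$.

The proof also applies to constrained supports.  If $E$ is restricted to
any $M\ge6$ prescribed positions in $A\times B$, then \eqref{eq:relative}
holds with $K=\lfloor M/2\rfloor-1$.  Once $M$ exceeds a constant multiple
of $d$, the number of shared digits grows at least linearly with the
number of edges.  No cycle has length greater than $d$.

\section{Instability at typical initial states}
\label{sec:typical}
The pair in Theorem~\ref{thm:pair} is tuned to the teacher.  We now show
that, for a moderately conditioned teacher, instability is not confined
to special states.  Throughout this section
$1\ge t_1\ge t_d\ge1/\kappa$, $d\ge8$, and
\begin{equation}
 \Lambda=\lceil\log_2(4\kappa p)\rceil,\qquad
 q=\Big\lfloor\frac p{8\Lambda}\Big\rfloor,\qquad
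 \Delta=4d\,3^{-q}.
 \label{eq:parameters}
\end{equation}
If $\kappa\le d^{O(1)}$, as for a power-law spectrum, then
$\Delta=e^{-\Omega(d^2/\log d)}$.

\subsection{Few observation times control the whole curve}

\begin{lemma}[Interpolation from $p/8$ times]
\label{lem:nodes}
There are times $u_1,\ldots,u_b\ge0$, with $b\le p/8$, such that for all
$X,X'\in\mathcal B$ and $H\in\sym(d)$:
\begin{enumerate}
\item if $L_X(u_j)=L_{X'}(u_j)$ for every $j$, then
$\sup_{u\ge0}|L_X(u)-L_{X'}(u)|\le\Delta$;
\item if $\mathrm dL_X(u_j)[H]=0$ for every $j$, then
$\sup_{u\ge0}|\mathrm dL_X(u)[H]|\le6\Delta\|H\|$.
\end{enumerate}
\end{lemma}
\begin{proof}
Choose $q$ distinct points in each interval $(2^i/4,2^{i+1}/4)$ for
$0\le i<\Lambda$.  Call these $b=q\Lambda$ points $z_j$, and put
$u_j=z_j-\frac14$.  In the first case let
$g(z)=e^{2z/\kappa}(L_X-L_{X'})(z-\frac14)$.  By
Lemma~\ref{lem:complex}, $g$ is holomorphic and bounded by $4d$ on the
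right half-plane.  It vanishes at each $z_j$, so repeated use of the
Schwarz lemma gives
\[
 |g(z)|\le4d\prod_{j=1}^b\left|\frac{z-z_j}{z+z_j}\right|.
\]
Every factor is at most one.  For real $z\in[1/4,2^\Lambda/4]$, the $q$
nodes in a dyadic interval containing $z$ give factors at most $1/3$.
For $z\ge2^\Lambda/4\ge\kappa p$, we have instead
$e^{-2z/\kappa}\le e^{-2p}\le3^{-q}$.  In both ranges
$e^{-2z/\kappa}|g(z)|\le\Delta$.  The second case is the same argument
with $24d\|H\|$ in place of $4d$.
\end{proof}

\begin{proposition}[Instability around every state]
\label{prop:local}
\leavevmode
\begin{enumerate}
\item If $\|X_0\|\le1/4$, there are $X,X'\in\mathcal B$ within Frobenius
distance $1/4$ of $X_0$ with $\dist_F(X,X')\ge1/4$ and
$\sup_{u\ge0}|L_X-L_{X'}|\le\Delta$.
\item At every $X\in\mathcal B$ and for any $n$ observation times, the
Jacobian of the observation map has norm at most $6\sqrt n\,\Delta$ on a
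subspace of $(\sym(d),\|\cdot\|_F)$ of dimension at least $7p/8$.
\end{enumerate}
\end{proposition}
\begin{proof}
Let $\epsilon_{ij}$ be the sign of $(X_0)_{ij}$, taken as $+1$ at a zero
entry.  For symmetric $V$ with $\|V\|_F=1/4$, define
$X(V)_{ij}=(X_0)_{ij}+\epsilon_{ij}\max\{V_{ij},0\}$.  Since $b<p$,
Borsuk--Ulam gives a $V$ for which $X(V)$ and $X(-V)$ have equal losses
at $u_1,\ldots,u_b$.  Lemma~\ref{lem:nodes} bounds the difference of
their curves.  Sign conjugation preserves entry magnitudes, and
$|X(V)_{ij}|-|X(-V)_{ij}|=V_{ij}$, which gives the separation.
For the second statement, apply the lemma on the common kernel of the
$b$ functionals $\mathrm dL_X(u_j)$.
\end{proof}

With distinct unordered teacher sums, any $p$ distinct times give a
generically invertible Jacobian \citep[Theorem 6.2]{yang2026}.  For
polynomial $\kappa$, the proposition shows that at least seven eighths
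of its singular values are nevertheless $e^{-\Omega(d^2/\log d)}$,
however the times are placed.

\subsection{Polynomial measurements of a random state}
Lemma~\ref{lem:nodes} reduces the curve to fewer than $p$ real numbers.
This alone does not prevent recovery on average.  A single polynomial of
high degree can take well-separated values on the cells of a fine grid,
away from their boundaries, and so locate most points.  The next lemma
shows that bounded degree in each variable prevents such an encoding.

We use the spherical Crofton formula \citep{edelman1995}.  A smooth curve
$\gamma$ on the unit sphere has length
$\pi\,\E\,\#\{y:v\cdot\gamma(y)=0\}$, where $v$ is a uniform unit vector.

\begin{lemma}[Few polynomials cannot locate a random point]
\label{lem:locate}
Let $U$ be uniform on an axis-parallel cube of side $\ell$ in $\R^p$,
$p\ge2$.  Let $F$ consist of at most $p/2$ real polynomials, each of
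degree at most $a$ in every variable separately.  For every Borel map $h$
into $\R^p$ and every $r>0$,
\[
 \Prob\big(\|U-h(F(U))\|_2\le r\big)\le(12+3\pi ap)\,\frac r\ell .
\]
\end{lemma}
\begin{proof}
Rescale to $\ell=1$.  Let $m\le p/2$ be the maximal rank of the Jacobian
$F'$, and let $R$ consist of $m$ rows that are independent at some point.
Outside the null set where $g=\det(RR^\top)$ vanishes, define
\[
 \Pi=I-R^\top(RR^\top)^{-1}R ,
\]
with $\Pi=I$ and $g=1$ if $m=0$.  There the rows of $R$ span the row
space of $F'$.  Thus $\Pi$ is an orthogonal projector with $F'\Pi=0$ and
$\tr\Pi\ge p/2$.  The adjugate formula shows that $g$ and the entries of
$g\Pi$ are polynomials of degree at most $2am\le ap$ in each variable.

Fix a coordinate $k$ and a line parallel to the basis vector $e_k$ on
which $g$ is not identically zero.  Almost every such line qualifies.
Along it, $\gamma=(2\Pi-I)e_k$ is a unit vector with rational entries,
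so its real singularities are removable.  For almost every $v$, the
function $v\cdot\gamma$ is not identically zero and has at most $ap$
zeros.  Crofton's formula bounds the length of $\gamma$ by $\pi ap$.
Hence, along the line,
\begin{equation}
 \int\|\partial_k(\Pi e_k)\|_2\le\frac{\pi ap}2 .
 \label{eq:variation}
\end{equation}

Suppose first that $h$ is smooth, and put $w(y)=y-h(F(y))$.  Since
$F'\Pi=0$, we have $w'\Pi=\Pi$.  Define
\[
 \Psi(v)=\frac v{(1+\|v\|_2^2/r^2)^{1/2}} .
\]
Then $\|\Psi\|_2\le r$.  The Jacobian $\Psi'(v)$ is symmetric, with
eigenvalues $(1+\|v\|_2^2/r^2)^{-1/2}$ and $(1+\|v\|_2^2/r^2)^{-3/2}$.
They lie in $(0,1]$ and exceed $1/3$ when $\|v\|_2\le r$.  By the chain
rule,
\[
 \tr\big(\Psi'(w)\Pi\big)=\tr\big((\Psi\circ w)'\,\Pi\big)
 =\sum_{k=1}^p\partial_k(\Psi\circ w)\cdot\Pi e_k .
\]
Integrate the $k$th term by parts along the segments of the cube parallel
to $e_k$.  The endpoints contribute at most $2r$, and by
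\eqref{eq:variation} the remaining integral contributes at most
$r\pi ap/2$.  Therefore
\begin{equation}
 \E\tr\big(\Psi'(w(U))\,\Pi(U)\big)\le pr\Big(2+\frac{\pi ap}2\Big).
 \label{eq:parts}
\end{equation}
This inequality contains no derivative of $h$.  Every Borel $h$ is a
limit of smooth maps almost everywhere for the law of $F(U)$, so bounded
convergence extends \eqref{eq:parts} to Borel $h$.  The trace is
nonnegative, and it is at least $p/6$ when $\|w(U)\|_2\le r$.  Dividing
by $p/6$ proves the lemma.
\end{proof}

\begin{theorem}[An average-case query bound]
\label{thm:random}
Identify $\sym(d)$ with its $p$ upper-triangular entries.  Let
$\mathcal Q$ be an axis-parallel cube of side $\ell$ with at least half
of its volume in $\mathcal B$, and let $X$ be uniform on
$\mathcal Q\cap\mathcal B$.  Every estimator $\widehat X$ based on $n$
adaptive noisy queries satisfies, for all $r>0$,
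\[
 \Prob\big(\dist_F(\widehat X,X)\le r\big)
 \le\frac{80pr}\ell+\frac{\sqrt n\,\Delta}{2\sigma}.
\]
In particular, accuracy $r=\ell/(800p)$ with probability $1/2$ requires
$n\ge\sigma^29^q/(25d^2)$.  For $\kappa\le d^{O(1)}$ this is
$\sigma^2e^{\Omega(d^2/\log d)}$.
\end{theorem}
\begin{proof}
Let $F(X)$ list the entries $X_{12},\ldots,X_{1d}$ and the values of
$P_0$ and $P_1^2-2P_0P_2$ at $u_1,\ldots,u_b$.  These are at most
$d-1+p/4\le p/2$ polynomials.  A principal minor has degree at most two
in each upper-triangular entry, so $F$ has degree at most four in each.
By Lemma~\ref{lem:minors}, $F(X)$ determines the losses $L_X(u_j)$ for
$X\in\mathcal B$.

For $y\in F(\mathcal B)$ define
\[
 \overline L_y(u)=\max\{L_{X'}(u):X'\in\mathcal B,\ F(X')=y\},
\]
and put $\overline L_y=0$ for other $y$.  By compactness this function is
upper semicontinuous in $(y,u)$, hence Borel.  Lemma~\ref{lem:nodes}
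gives $|L_X-\overline L_{F(X)}|\le\Delta$ at all times when
$X\in\mathcal B$.  Answer the queries with mean $\overline L_{F(X)}$ in
place of $L_X$.  By \eqref{eq:tv}, this changes the success probability
by at most $\sqrt n\Delta/(2\sigma)$.

In the modified experiment, first take $X$ uniform on all of
$\mathcal Q$.  Condition on the query noise and the estimator's internal
randomness.  Then $\widehat X$ is a Borel function of $F(X)$.  Conjugate
$\widehat X$ by signs so that its off-diagonal first-row entries have
the signs of those of $X$, using $+1$ whenever either entry is zero.
The result is again a Borel function $h(F(X))$.

Suppose $\|J\widehat XJ-X\|_F\le r$ for some $J$, and $|X_{1j}|>r$ for
all $j\ge2$.  Then $J\widehat XJ$ has the same off-diagonal first-row
signs as $X$, so it equals $h(F(X))$.  The Euclidean norm of the
upper-triangular entries is at most the Frobenius norm.
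Lemma~\ref{lem:locate} with $a=4$ and a union bound therefore give
success probability at most
\[
 (12+12\pi p)\frac r\ell+\frac{2dr}\ell\le\frac{40pr}\ell ,
\]
where we used $d\ge8$.  Conditioning on $X\in\mathcal B$ at most doubles
this probability.  For $r=\ell/(800p)$, success probability $1/2$ forces
$\sqrt n\,\Delta\ge4\sigma/5$, which is the stated bound on $n$.
\end{proof}

One admissible prior has independent entries uniform on
$[-1/(2d),1/(2d)]$, and the accuracy in the theorem is then of order
$d^{-3}$.  By the standard norm bound for Wigner matrices, the cube with
entries in $[-c/\sqrt d,c/\sqrt d]$ is also admissible for a small
absolute $c$.  These states are dense, and with high probability no entry
is smaller than an inverse polynomial.  Their signs are all determined by
triangles, so long cycles play no part in this bound.

\section{Stable recovery from order $d^2$ digits}
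\label{sec:recovery}
We now show that the exponent in Theorem~\ref{thm:pair} has the right
order on the class
\[
 \mathcal A=\{X\in\mathcal B:|X_{1j}|\ge e^{-d^2}\text{ for all }j\ge2\}.
\]
A state drawn as in Theorem~\ref{thm:random} lies outside $\mathcal A$
with probability at most $4d\,e^{-d^2}/\ell$.

Call a teacher \emph{separated} if $t_1=1$, all other eigenvalues lie in
$[4/5,5/6]$, and the sums $t_i+t_j$ with $2\le i\le j$ differ pairwise by
at least $\eta=1/(200d^2)$.  Such teachers are explicit.  For an odd
prime $\varrho$, the integers
\[
 n_i=2\varrho i+(i^2\bmod\varrho),\qquad 0\le i<\varrho,
\]
have distinct unordered sums \citep{erdos1941}.  Choose
$d\le\varrho\le2d$, so that $n_i<4d^2$ for $i\le d-2$, and take the
numbers $4/5+n_i/(120d^2)$, $0\le i\le d-2$, as the eigenvalues below
$t_1$.  Their sums are more than $\eta$ apart.  A small perturbation
therefore gives separated teachers that are also rationally independent.

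\begin{theorem}[Reconstruction for a separated teacher]
\label{thm:recovery}
There are absolute integers $C,d_0$ such that the following holds for
every separated teacher with $d\ge d_0$.  Let $X\in\mathcal A$ and
$u_*=\frac54\log(2d)$.  From any numbers $\widehat L_k$ with
\[
 |\widehat L_k-L_X(u_*+k)|\le e^{-Cd^2},\qquad k=0,1,\ldots,Cd^2,
\]
one can compute $\widehat X$ with $\dist_F(\widehat X,X)\le e^{-d^2}$,
using $O(d^6)$ real arithmetic operations and evaluations of elementary
functions.
\end{theorem}
\begin{proof}
As in \citet[proof of Theorem 6.1]{yang2026}, expand the loss in closed
walks:
\[
 L_X(u)=\frac12\sum_{i,j\ge1}(-1)^{i+j}\tr(TZ^iTZ^j)
       =\sum_{\nu\in\mathbb N^d,\ |\nu|\ge2}a_\nu e^{-\lambda_\nu u},
 \qquad \lambda_\nu=\nu\cdot t .
\]
Here $a_\nu$ collects the walks that visit coordinate $i$ exactly $\nu_i$
times.  In degree $n$ there are $n-1$ traces, each with $d^n$ terms whose
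coefficients are at most $2^{-n}$ in magnitude.  Hence
$\sum_{|\nu|=n}|a_\nu|\le d^n$.  Since $e^{-t_iu_*}\le1/(2d)$, the
expansion converges absolutely for $u\ge u_*$.  With
$\beta_\nu=a_\nu e^{-\lambda_\nu u_*}$ and $z_\nu=e^{-\lambda_\nu}$,
\begin{equation}
 L_X(u_*+k)=\sum_\nu\beta_\nu z_\nu^k,\qquad \sum_\nu|\beta_\nu|\le1.
 \label{eq:samples}
\end{equation}

Give $\nu$ the \emph{type} $(\nu_1,|\nu|-\nu_1)$.  For $|\nu|\le3$, the
rates of one type lie in an interval of length at most $1/10$, with the
following left endpoints:
\[
\begin{array}{c|ccccccc}
\text{type}&(0,2)&(1,1)&(2,0)&(0,3)&(1,2)&(2,1)&(3,0)\\\hline
\text{left endpoint}&1.6&1.8&2&2.4&2.6&2.8&3
\end{array}
\]
All rates with $|\nu|\ge4$ are at least $3.2$.  Fix a target $\nu$ of type
$(1,1)$, $(1,2)$ or $(2,1)$.  The rates of its type are below three and
are pairwise at least $\eta$ apart.  The corresponding nodes $z_\mu$ are
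thus at least $\eta'=e^{-3}\eta$ apart.  A rate of any other type is at
least $1/10$ from $\lambda_\nu$, so its node satisfies
$|z_\mu-z_\nu|\ge e^{-3}(1-e^{-1/10})>1/250$.

Write $\|\cdot\|_1$ for the sum of the absolute coefficients of a
polynomial.  This norm is submultiplicative and bounds the values on
$[0,1]$.  Let
\[
 \phi(z)=\prod_{\mu}\frac{z-z_\mu}{z_\nu-z_\mu},
\]
with the product over the other indices of the same type as $\nu$.  If
$m_1$ of their nodes lie below $z_\nu$ and $m_2$ above it, then
\[
 \|\phi\|_1\le\frac{(2/\eta')^{m_1}}{m_1!}\,\frac{(2/\eta')^{m_2}}{m_2!}
 \le e^{4/\eta'}=e^{C_0d^2},\qquad C_0=800e^3 .
\]
Put $M=\lceil250^2(C_0+5)d^2\rceil$ and
\[
 \psi(z)=\phi(z)\big(1-(z-z_\nu)^2\big)^M=\sum_k\psi_kz^k .
\]
Then $\psi(z_\nu)=1$, and $\psi$ vanishes at the other nodes of that
type.  At every node of another type,
$|\psi|\le e^{C_0d^2-M/250^2}\le e^{-5d^2}$.  Moreover
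$\deg\psi\le d^2+2M$ and $\|\psi\|_1\le e^{C_0d^2}4^M$.  Choose $C$ so
that $\deg\psi\le Cd^2$ and $\|\psi\|_1e^{-Cd^2}\le e^{-5d^2}$.
Equation~\eqref{eq:samples} gives
\[
 \Big|\sum_k\psi_k\widehat L_k-\beta_\nu\Big|\le2e^{-5d^2}.
\]
Multiplying by $e^{\lambda_\nu u_*}\le(2d)^4$ recovers $a_\nu$ with error
at most $e^{-4d^2}$ for large $d$.

The terms of degrees two and three are $\frac12\tr(TZTZ)$ and
$-\tr(TZTZ^2)$.  Since $t_1=1$, they give, for distinct $i,j\ge2$,
\begin{align*}
 a_{e_1+e_j}&=t_jX_{1j}^2,&
 a_{e_1+e_i+e_j}&=-2(t_i+t_j+t_it_j)X_{1i}X_{1j}X_{ij},\\
 a_{2e_1+e_j}&=-(1+2t_j)X_{1j}^2X_{11},&
 a_{e_1+2e_j}&=-(2t_j+t_j^2)X_{1j}^2X_{jj}.
\end{align*}
Conjugate $X$ by signs so that $X_{1j}\ge e^{-d^2}$ for all $j\ge2$.
The first identity determines each $X_{1j}$ with relative error
$O(e^{-2d^2})$.  In the other three, the factor multiplying the remaining
entry has magnitude at least $e^{-2d^2}$ and is now known with relative
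error $O(e^{-2d^2})$.  Division gives every remaining entry with absolute
error $O(e^{-2d^2})$.  The Frobenius error is therefore
$O(d\,e^{-2d^2})\le e^{-d^2}$ for large $d$.  There are $O(d^2)$ targets,
and each $\psi$ is expanded in $O(d^4)$ operations.
\end{proof}

\begin{corollary}[The optimal query exponent over all teachers]
\label{cor:sharp}
Let $n(T,\varepsilon)$ be the least number of adaptive noisy queries,
with $\sigma=1$, that achieves $\dist(\widehat X,X)\le\varepsilon$ with
probability at least $3/4$ for every $X\in\mathcal A$.  There is an
absolute $C'$ such that, for all large $d$ and
$e^{-d^2}\le\varepsilon\le1/20$,
\[
 e^{d^2/60}\le\min_{0\prec T\preceq I}n(T,\varepsilon)\le e^{C'd^2}.
\]
Likewise, the largest absolute error in the loss values that can be
tolerated, for the best such teacher, is $e^{-\Theta(d^2)}$.
\end{corollary}
\begin{proof}
For the lower bound take the pair of Theorem~\ref{thm:pair}.  Its
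off-diagonal first-row entries are $0$ or $1/16$.  Replace the zeros,
and their transposes, by $e^{-d^2}$.  This changes each state by at most
$d\,e^{-d^2}$ in norm and places it in $\mathcal A$.  By
Lemma~\ref{lem:complex} with $\kappa=1/t_d$ and convexity of
$\mathcal B$, each curve changes by at most $24d^2e^{-d^2}$.  For large
$d$ the new states have distance greater than $1/10$, and their curves
differ by at most $d\,e^{-d^2/100}$.  Errors of that size can make the
two curves identical.  An estimator of accuracy $1/20$ distinguishes the
states, so \eqref{eq:tv} gives $n\ge d^{-2}e^{d^2/50}\ge e^{d^2/60}$.

For the upper bound take a separated teacher.
Theorem~\ref{thm:recovery} tolerates errors $e^{-Cd^2}$.  Average
$\lceil4(Cd^2+1)e^{2Cd^2}\rceil$ replies at each of its $Cd^2+1$ times.
By Chebyshev's inequality and a union bound, all averages have the
required accuracy with probability at least $3/4$.
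\end{proof}

For a separated teacher and a prior as in Theorem~\ref{thm:random} with
$\ell\ge d^{-O(1)}$, the same averaging applies with probability tending
to one over the state.  The average-case cost of accuracy $\ell/(800p)$
therefore lies between $e^{\Omega(d^2/\log d)}$ and $e^{O(d^2)}$ queries.

\section{Discussion}
Inverting a learning curve uses three resources: observation times,
computation and precision.  For a separated teacher and states in
$\mathcal A$, the first two are polynomial.  The third is order $d^2$
digits per observation, and no teacher reduces that order.  When
precision is obtained by averaging noisy measurements, its cost is
exponential in the number of parameters.  Stronger nonresonance
assumptions, adaptive designs and better solvers cannot turn the exact
identifiability theorem into a recovery guarantee at lower cost on this
class.

Several questions remain.  On the whole ball $\mathcal B$ the lower bound
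holds, but we have no matching upper bound; states with a vanishing
first-row entry may need still more digits.  For random states we do not
know whether the factor $\log d$ is real, and Theorem~\ref{thm:random}
weakens as the condition number becomes exponential.  Finally, the law
of a single-example loss depends on the eigenvalues of $N-T$ through more
than their sum of squares.  Our pair matches only their first two
elementary symmetric functions, so an observer who uses that entire law
could require fewer samples.

\end{document}
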